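# The Minimal Number of Collisions in Multi-Player Bandits without Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besson and Kaufmann (2018) asked how many collisions an efficient decentralized multi-player bandit algorithm must incur. We answer this question for the hardest of their three feedback levels, in which $M$ identical players observe only their own rewards. For $K$ Bernoulli arms with means $\mu_1^*\ge\dots\ge\mu_K^*$ bounded away from $0$ and $1$, the minimal expected number of collisions over the whole game is
$$\Gamma(\mu)=\sum_{i=1}^M\frac{M}{i\;\mathrm{kl}\big(0,\mu^*_{\max(1,\,i-K+M)}\big)},$$
up to a factor $1+o(1)$ as $M$ grows. This quantity is of order $M\log M$. The lower bound holds even if the players know the means and share a random seed. One algorithm, which uses such a seed, matches it on all these instances and also attains the centralized asymptotic regret. With sensing, $o(M\log M)$ collisions suffice.

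**Keywords:** Multi-Armed Bandits; Decentralized algorithms; Collisions; Symmetry breaking; Cognitive Radio.

## 1. Introduction

In a stochastic Multi-Armed Bandit (MAB), a learner repeatedly chooses among $K$ arms with unknown reward distributions. Lai and Robbins (1985) determined how often each bad arm must be tried. Anantharam et al. (1987) did the same for a central controller that plays $M$ arms per round.

Cognitive Radio leads to a decentralized version of the problem (Liu and Zhao, 2010; Anandkumar et al., 2011). Here $M$ devices choose channels on their own, and devices that choose the same channel *collide* and receive nothing. Besson and Kaufmann (2018) distinguished three feedback levels. In the first two, a device senses its channel and can detect collisions. In the third, which models Internet of Things networks, it only learns whether its transmission succeeded. With sensing, they bounded the collisions of their MCTopM algorithm by a problem-dependent multiple of $M^3\log T$. They left open the *minimal number of collisions*, a term that their lower bound argument replaces by zero.

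Later work concentrated on regret. Boursier and Perchet (2019) used collisions to communicate, which invalidated the earlier decentralized regret lower bounds. With collision feedback, Wang et al. (2020) attained the centralized constant, with a finite but gap-dependent bound on communication. Without sensing, Boursier and Perchet (2019), Shi et al. (2020), Lugosi and Mehrabian (2022) and Huang et al. (2022) obtained logarithmic regret, with coordination costs that grow with $\log T$. Bubeck et al. (2021) avoided collisions with high probability when the players have distinct roles in advance. Closest to our question, Zhang et al. (2026a,b) studied the error exponent of symmetry breaking over the no-sensing channel, as the number of rounds grows. We know of no earlier superlinear lower bound on the number of collisions.

In this paper we determine that number without sensing, including its problem-dependent leading constant. Identical players must become strongly correlated in order to occupy distinct arms. We prove that only collisions between exactly two players can pay for this correlation, and only at a limited rate. We then build an algorithm that achieves this rate. Our lower bound is related in spirit to the logarithmic overhead that Efremenko et al. (2020) proved for noisy beeping networks.

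Section 2 gives the model and Section 3 the lower bound. Section 4 describes the algorithm and Section 5 states its guarantees. Proofs are in the appendices.

## 2. Multi-Player Bandit Model without Sensing

Let $2\le M\le K$ and $L:=K-M$. The variables $Y_{k,t}$ are independent and Bernoulli with mean $\mu_k$. At round $t$, player $j$ selects an arm $A^j(t)$. She receives $r^j(t)=Y_{A^j(t),t}$ if she is alone on this arm and $r^j(t)=0$ otherwise, and she observes nothing else. We say she is *rewarded* when $r^j(t)=1$. Players know $K$ and $M$, and share the clock and the arm labels.

We write $\mu_1^*\ge\dots\ge\mu_K^*$ for the sorted means and set $\mu^*_{K+1}=0$. For $p\in(0,1/2)$, let
$$\mathcal P_M=\{\mu\in[0,1]^K:\mu_M^*>\mu_{M+1}^*\},\qquad \mathcal P_M(p)=\mathcal P_M\cap[p,1-p]^K.$$
The regret is $R_T=T\sum_{i\le M}\mu_i^*-\mathbb E\sum_{t\le T}\sum_j r^j(t)$. A strategy is *uniformly efficient* if $R_T=o(T^\alpha)$ for all $\alpha>0$ and all $\mu\in\mathcal P_M$.

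Following Besson and Kaufmann, we count colliding players. Thus $\mathcal C_k$ is the number of pairs $(j,t)$, over the infinite horizon, such that player $j$ collides on arm $k$ at round $t$. We set $\mathcal C=\sum_k\mathcal C_k$.

**Definition 1.** A strategy is *symmetric* if all players apply the same rule to their own observations and their own i.i.d. private randomness. The rule may also use a *common seed*, that is, a random variable known to all players and independent of everything else.

All the algorithms of Besson and Kaufmann are symmetric. Some such assumption is needed, since with pre-assigned ranks the expected number of collisions can be made arbitrarily small (see Appendix C).

Let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence, and put
$$\kappa(x):=\mathrm{kl}(0,x)=\log\frac1{1-x},\qquad \kappa_k:=\kappa(\mu_k),\qquad\kappa_i^*:=\kappa(\mu_i^*).$$
Unless stated otherwise, constants in $O(\cdot)$ depend only on $p$.

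## 3. A Lower Bound on the Number of Collisions

### 3.1 A Useful Information Inequality

**Definition 2** (Han, 1978). Let $X=(X_1,\dots,X_M)$ take finitely many values, and let $X_{-j}$ omit the $j$-th coordinate. With $H$ the Shannon entropy, the *dual total correlation* of $X$ is
$$\mathcal D(X):=H(X)-\sum_jH(X_j\mid X_{-j})=\sum_jH(X_{-j})-(M-1)H(X).$$

Let $A(t)$ be the vector of arms selected at round $t$. Let $c_t$ be the expected number of colliding players in that round, and define
$$J_t:=\sum_{s\le t}\sum_{k=1}^K2\kappa_k\,\mathbb P(\text{exactly two players select }k\text{ at round }s).$$

**Lemma 3.** *If $\mu_1^*<1$, every symmetric strategy without a common seed satisfies $\mathcal D(A(t))\le J_{t-1}$.* (Proved in Appendix A.1)

### 3.2 A Problem-Dependent Lower Bound

The next lemma says how much correlation is needed to avoid collisions.

**Lemma 4.** *Every symmetric strategy satisfies*
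$$\mathcal D(A(t))\ge M\log\frac{M}{L+1+c_t}-3M.$$
*If $R_T=o(T)$ on $\mu\in\mathcal P_M$, then also $\limsup_t\mathcal D(A(t))\ge\log M!$.* (Proved in Appendix A.2)

**Theorem 5.** *Let $\mu\in\mathcal P_M$ with $\mu_1^*<1$. Every symmetric strategy with $R_T=o(T)$ on $\mu$, with or without a common seed, satisfies*
$$\sum_{k=1}^K\mathrm{kl}(0,\mu_k)\,\mathbb E[\mathcal C_k]\ge\log M!\,.\tag{1}$$
*If moreover $\mu\in\mathcal P_M(p)$, then*
$$\mathbb E[\mathcal C]\ge\Gamma(\mu)-O(M),\qquad\text{where}\quad \Gamma(\mu):=\sum_{i=1}^M\frac{M}{i\,\kappa^*_{\max(1,\,i-L)}}.\tag{2}$$
(Proved in Appendix A.3)

Inequality (1) suggests that all collisions should take place on the best arm. This is indeed optimal when $K\ge2M$, where $\Gamma(\mu)\sim M\log M/\kappa_1^*$. With few spare arms it is too slow. One arm hosts only one useful collision per round, and the players who have no place yet keep colliding while they wait. Worse arms must then be used in parallel, and (2) gives the resulting cost.

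For example, take one arm of mean $0.9$ and $M-1$ arms of mean $0.1$. Then $\Gamma\sim M\log M/\kappa(0.1)$. Adding $M$ arms of mean $0.05$ leaves the best arms unchanged, but asymptotically divides $\Gamma$ by $\kappa(0.9)/\kappa(0.1)\approx22$.

### 3.3 Towards a Matching Upper Bound

Musical Chairs (Rosenski et al., 2016) already seats the players with $O(M\log M)$ collisions (Lemma 6 below), so the difficulty lies in the constant. When a searching player hits a seated one, both pay, but only the first learns anything useful. We instead let two *seated* neighbors collide by appointment, so that each tests the presence of the other. A missed appointment reveals an empty place. Empty places are rare, so their addresses can be sent to the remaining players at a negligible total cost.

## 4. The Handshake Algorithm

The algorithm takes $p$ as a parameter and has three phases. If $M$ is below a large constant $M_0(p)$, it starts directly with Phase 3.

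### 4.1 Phase 1: A First Seating

At each round, all players use the same ordering of the arms, called the *frame*. It is the identity unless specified. *Seat* $s$ is the arm in position $s$ of the frame.

Seats $1,\dots,N$, with $N:=M-1$, form the *ring*, whose indices are taken modulo $N$. We fix a proper 3-coloring of this cycle. Seats $M,\dots,K$ form the *lobby*.

A player is *standing* until she takes a seat. She is then its *owner*, and the seat is her *home*. By default, owners play at home and standing players play seat $M$. A *hole* is a ring seat with no owner, and a *run* is a maximal arc of holes. In Phases 1 and 2, there is exactly one more standing player than there are holes.

A *chairs step* on a set of seats lasts $\lceil1/p\rceil$ rounds. Each standing player spends it on one uniformly chosen seat of the set, and takes that seat if she is rewarded.

Phase 1 consists of $\lceil\log^{20}M\rceil$ chairs steps on the ring. The ring seats are then renumbered by a uniform permutation drawn from the seed.

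### 4.2 Phase 2: Finding and Filling the Holes

This phase has $I:=\lceil\sqrt{\log M}\rceil$ stages. Put
$$\Delta=\frac{\log M}{I},\qquad m_i=Me^{-(i-1)\Delta},\qquad\varepsilon=\log^{-2}K,\qquad\nu=\lceil5\log^{17}K\rceil.$$
Stage $i$ is *crowded* if $m_i>L$, and *quiet* otherwise. It aims to hold its collisions on the $q_i$ best arms, where $q_i=\lceil m_i\rceil$ in a crowded stage and $q_i=1$ in a quiet stage.

Let $w=\lceil(K/q_i)\log M\rceil$. The seed supplies fresh independent uniform frames $\pi_1,\dots,\pi_w$ and standard exponential variables $\xi_1,\dots,\xi_w$. An owner may become *alert* in direction $+1$ or $-1$, and then remains so until the end of the stage. A stage has three parts.

**Survey.** Each frame $\pi_u$ is used for $2\nu$ rounds. The owner of $s$ spends the first $\nu$ rounds on seat $s$ and the others on seat $s+1$. For $s'\in\{s,s+1\}$, she thus obtains an empirical mean $\hat x_u(s')$, which she clips to $[p,1-p]$. Her *date* for $s'$ is the index $u$ maximizing $\hat x_u(s')+\varepsilon\xi_u$. Her *length* for $s'$ is $\ell=\lceil\Delta/(2\kappa(\hat x_u(s')))\rceil$, evaluated at that date.

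**Handshakes.** For each color and each $u$, the frame $\pi_u$ is used for a slot of $\lceil\Delta/p\rceil+2$ rounds. For every seat $s$ of that color:

- The owner of $s$, if $u$ is her date for $s+1$, *visits* seat $s+1$ for the first $\ell+2$ rounds. If rewarded there, she becomes alert in direction $+1$.
- The owner of $s+1$, if $u$ is her date for $s+1$, *listens* at home for the first $\ell+1$ rounds. If rewarded in those rounds, she becomes alert in direction $-1$.

Each of the two uses her own length for $s+1$. During the survey and the handshakes, a standing player tries a uniform lobby seat at each round until she is rewarded. She then waits on that seat, without owning it.

**Recruitment.** This part consists of $\lceil\log^4M\rceil$ *referrals*, made of steps of $\lceil10\log M/p\rceil$ rounds. For each referral, the seed supplies a uniform direction $\sigma$, a uniform power of two $D\le N$, and a uniform map $g:\{1,\dots,N\}\to\{1,\dots,D\}$.

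1. *Inspection.* There is one step per color. In the step of her color, an owner who is alert in direction $\sigma$ visits the adjacent seat in that direction. If rewarded, she is the *guide* of that seat for this referral.
2. *Knock.* For one step, the guide of each seat $s$ plays seat $g(s)$. An owner who is not a guide and is not rewarded in this step moves to seat $M$ until the claim.
3. *Address.* Each standing player stays on one uniform seat of $\{1,\dots,D\}$ for $\lceil\log_2M\rceil$ pairs of steps. In each pair, the guide of $s$ spends one step on $g(s)$ and the other on seat $M$, in an order that encodes the next bit of $s$. A standing player who is rewarded in exactly one step of every pair decodes a number.
4. *Claim.* For one step, all owners are at home. A standing player who has decoded a ring seat plays it. If rewarded, she takes it and becomes alert in both directions.

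### 4.3 Phase 3: Final Seating and Learning

The seed is no longer used. The frames now repeat with a prime period $F>M(\lceil1/p\rceil+1)$, and every ordering of the arms occurs in each period. We call $F$ consecutive rounds a *cycle*.

The players alternate a chairs step on seats $1,\dots,M$ with a *call round*. Call rounds are assigned to seats $1,\dots,M$ in turn, and all standing players play the called seat. An owner rewarded in her own call round knows that nobody is standing, and she is then *released*.

If $K=M$, owners stay at home forever. Otherwise, epochs $n=n_0,n_0+1,\dots$ begin $t_0$ rounds into Phase 3, for constants $n_0,t_0$ that depend on $K,M,p$. A player takes part in every epoch that begins after her release. The owner of seat $1$ is the *leader*, and the others are *followers*.

For a set $S$ of $M$ arms, match in increasing order the seats $\le M$ whose arm is outside $S$ with the seats $>M$ whose arm is in $S$. An owner *follows* $S$ by playing at home if her home arm is in $S$, and on her matched seat otherwise. The *gap* of a vector of estimates is the difference between its $M$-th and $(M+1)$-th largest entries. Epoch $n$ uses $\delta=n^{-1/4}$ and has four parts.

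**(a) Estimation** ($n^2$ cycles). Each player stays at home and computes fresh means from $n^2$ samples per arm. Her $M$ empirically best arms form her *candidate*, provided that her gap is at least $10\delta$ for a follower, or $6\delta$ for the leader.

**(b) Test** ($n^5$ cycles). Players with a candidate follow it, and the others stay at home. Suppose that the leader has candidate $S$, estimates $\hat\mu$, and $M$-th empirical arm $a$. She sets $\theta=\hat\mu_a-3\delta$ and, for $k\notin S$,
$$v_k=\hat\mu_k+2\delta,\qquad z_k=\max\big(n^2,\lceil(n^4+n)/\mathrm{kl}(v_k,\theta)\rceil\big).$$
She keeps a separate *pool* of samples of each arm across epochs, and fills the pool of each $k\notin S$ up to size $z_k$. To add a sample, she stays at home in a round where her home arm is $k$ and seats $2,\dots,M$ hold $S\setminus\{a\}$. She also records $n^5$ fresh home samples of each arm of $S$.

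She *certifies* $S$ if all these fresh means are at least $\theta+\delta$ and, for every $k\notin S$, the first $z_k$ pool samples have mean at most $v_k$.

**(c) Check.** A block of $n$ cycles is reserved for each follower and each set $S$ of $M$ arms. In this block, the follower plays seat $M+1$ if $S$ is her candidate, and the leader plays seat $M+1$ *unless* she has certified $S$. Otherwise players are at home. A follower rewarded on seat $M+1$ certifies $S$.

**(d) Exploitation** ($n^5+\lceil e^{n^4}\rceil$ cycles). A player who has certified a set follows it. Any other player stays at home for $n^5$ cycles and computes fresh means from $n^5$ samples per arm. She then follows her $M$ empirically best arms if her gap exceeds $2\delta$, and stays at home otherwise.

Phase 3 combines known ideas. Call rounds and exploration by a single leader come from Wang et al. (2020). Rejecting a proposal by jamming comes from Huang et al. (2022). Compatibility between decided and undecided players is the principle behind Bubeck et al. (2021).

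## 5. Theoretical Guarantees

### 5.1 Analysis of the Three Phases

A seat is taken only after a reward, in a step during which all owners are at home. Hence no seat ever has two owners, whatever the instance and the seed.

**Lemma 6.** *Let $\mu\in\mathcal P_M(p)$. Consider chairs steps on seats $1,\dots,m$, where $m\in\{M-1,M\}$ and $m\ge2$. If $h_t$ of these seats have no owner after $t$ steps, then*
$$\mathbb E[h_t]\le\frac{8m}{t}\qquad\text{and}\qquad\sum_{t\ge0}\mathbb E[h_t]\le8m\big(1+\log(1+\mathbb E[h_0])\big).$$
(Proved in Appendix B.1)

**Lemma 7.** *Let $\mu\in\mathcal P_M(p)$ and $M\ge M_0(p)$. In expectation, Phase 2 causes at most $\Gamma(\mu)+O(M\sqrt{\log M})$ collisions and leaves at most two holes.* (Proved in Appendix B.2)

**Lemma 8.** *For suitable $n_0$ and $t_0$, the expected number of collisions during the epochs is at most $1$ on every $\mu\in\mathcal P_M(p)$. Moreover, for every value of the seed and every $\mu\in\mathcal P_M$,*
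$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{i>M}\frac{\mu_M^*-\mu_i^*}{\mathrm{kl}(\mu_i^*,\mu_M^*)}.\tag{3}$$
(Proved in Appendix C)

The right-hand side of (3) is the centralized constant of Anantharam et al. (1987).

### 5.2 The Minimal Number of Collisions

**Theorem 9.** *Handshake is symmetric and satisfies (3) on all of $\mathcal P_M$. On every $\mu\in\mathcal P_M(p)$, it also satisfies*
$$\mathbb E[\mathcal C]\le\Gamma(\mu)+O(M\sqrt{\log M}).$$

*Proof.* In each round of a chairs step, and in a call round, the number of colliding players is at most twice the number of standing players. By Lemma 6, Phase 1 thus costs $O(M\log\log M)$ collisions. By Lemmas 6 and 7, the final seating costs $O(M)$, and this also holds when $M<M_0(p)$. Lemmas 7 and 8 bound the rest. ∎

For a given instance, some value of the seed does at least as well as the average. Fixing that value preserves (3) on all instances. Since $\Gamma(\mu)\ge M\log M/\log(1/p)$, Theorems 5 and 9 give the following answer in the original, seedless model.

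**Corollary 10.** *For every $\mu\in\mathcal P_M(p)$, the infimum of $\mathbb E[\mathcal C]$ over symmetric uniformly efficient strategies without a common seed is*
$$\Gamma(\mu)\Big(1+O\big(1/\sqrt{\log M}\big)\Big).$$
*The same holds if the strategies are also required to satisfy (3) on $\mathcal P_M$.*

When $K=M$, every regret lower bound of order $\log T$ vanishes. If all means are then equal to $x\in(0,1)$, the total regret is exactly $x\,\mathbb E[\mathcal C]$. The optimal regret of symmetric strategies is therefore $(1+o(1))\,xM\log M/\mathrm{kl}(0,x)$.

### 5.3 Discussion on Sensing

In the two other models of Besson and Kaufmann, players who collide on arm $k$ all observe the collision, at least when $Y_{k,t}=1$. The visitor can then go home, and the listener stop listening, at the first observed collision. A handshake costs at most $2/p$ collisions in expectation, so the term $\Gamma(\mu)$ disappears from the proof of Lemma 7. Thus $O(M\sqrt{\log M})$ collisions suffice with sensing, and Theorem 5 separates the third feedback level from the first two.

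## 6. Conclusion and future work

We determined the minimal number of collisions without sensing, to first order in $M$, on every instance of $\mathcal P_M(p)$. Attaining it costs nothing in the leading term of the regret.

Handshake serves to prove that the lower bound is sharp. Its constants are far too large for practical use, and we report no experiments. We do not know whether one strategy can attain $\Gamma(\mu)$ on all instances at once without a common seed. The second-order term, and the case of means that approach $0$ or $1$ as $M$ grows, also remain open.

## Appendix A. Lower Bound

### A.1 Proof of Lemma 3

Let $X_j=(A^j(1),r^j(1),\dots,r^j(t-1),A^j(t))$ be the transcript of player $j$. For $n\le M$, let $P_n$ be the law of the transcripts when only $n$ players are present, each running the unchanged rule. Call a tuple of transcripts *consistent* if no colliding player is rewarded in it. Deleting a transcript preserves consistency.

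A colliding player observes $0$ with probability $1$, whereas a lone player on arm $k$ does so with probability $e^{-\kappa_k}$. All other factors of the likelihood are those of a lone player. So for a consistent tuple $x$ of $n$ transcripts,
$$P_n(x)=e^{W(x)}\prod_{j=1}^nP_1(x_j),\tag{4}$$
where $W(x)$ is the sum of $\kappa_{A^j(s)}$ over the pairs $(j,s)$ with $s<t$ at which player $j$ collides. In particular, $P_{M-1}(X_{-j})>0$ almost surely.

Gibbs' inequality gives $H(X_{-j})\le-\mathbb E\log P_{M-1}(X_{-j})$. We insert this and (4) into the second expression of Definition 2. Each factor $P_1(X_j)$ appears $M-1$ times with each sign, so
$$\mathcal D(X)\le\mathbb E\Big[(M-1)W(X)-\sum_jW(X_{-j})\Big].$$
Let $\phi(n)=n\mathbf 1(n\ge2)$. A group of $n\ge1$ players on arm $k$ in one round contributes to the bracket
$$\kappa_k\big[(M-1)\phi(n)-(M-n)\phi(n)-n\phi(n-1)\big]=\kappa_k\big[(n-1)\phi(n)-n\phi(n-1)\big].$$
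This equals $2\kappa_k$ for $n=2$ and $0$ otherwise. Hence $\mathcal D(X)\le J_{t-1}$.

It remains to use that $\mathcal D$ cannot increase under local processing (Cerf et al., 2002). Indeed, with $A=A(t)$, each $A^j$ is a function of $X_j$, so
$$H(X_j\mid X_{-j})\le H(A^j\mid A^{-j})+H(X_j\mid A,X_1,\dots,X_{j-1}).$$
The last terms sum to $H(X\mid A)=H(X)-H(A)$. Thus $\mathcal D(A)\le\mathcal D(X)$. ∎

### A.2 Proof of Lemma 4

Write $A=A(t)$. Let $n_k$ be the number of players on arm $k$, and $Z$ the number of colliding players. By symmetry, $A$ is uniformly distributed given $(n_k)_k$. Therefore
$$H(A)\ge\mathbb E\log\frac{M!}{\prod_kn_k!}\ge M\log M-M-\sum_j\mathbb E\log n_{A^j}.\tag{5}$$

Given $A^{-j}$, let $Q_j$ be the equal mixture of the uniform law on the arms absent from $A^{-j}$ and the empirical law of $A^{-j}$. Then $H(A^j\mid A^{-j})\le-\mathbb E\log Q_j(A^j)$.

- If player $j$ is alone, at most $L+1+Z$ arms are absent from $A^{-j}$. So $n_{A^j}/Q_j(A^j)\le2(L+1+Z)$.
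- If she collides, then $Q_j(A^j)=(n_{A^j}-1)/(2(M-1))$. So $n_{A^j}/Q_j(A^j)\le4M$.

Together with (5), these bounds give
$$\mathcal D(A)\ge\mathbb E\Big[(M-Z)\log\frac M{L+1+Z}\Big]-(1+\log4)M.$$
The first claim follows from $Z\log\frac{M}{L+1+Z}\le M/e$, Jensen's inequality, and $1+\log4+1/e<3$.

For the second claim, let $\beta_t$ be the probability that $A(t)$ is not a permutation of the $M$ best arms. Such a round has regret at least $\mu_M^*-\mu_{M+1}^*$, so $\beta_t\to0$ along a subsequence. The first inequality of (5) gives $H(A)\ge(1-\beta_t)\log M!$. With probability at least $1-\beta_t$, $A^j$ is the unique best arm missing from $A^{-j}$. By Fano's inequality, $H(A^j\mid A^{-j})\to0$ along the subsequence. ∎

### A.3 Proof of Theorem 5

The regret assumption is used only through $\liminf_t\beta_t=0$. By Fatou's lemma, this holds conditionally on almost every value of the seed. We may therefore assume that there is no seed. Lemmas 3 and 4 give $J_\infty\ge\log M!$, which implies (1).

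Now let $\mu\in\mathcal P_M(p)$, so that $p\le\kappa_k\le\log(1/p)$. For $x>0$, put $f(x)=1/\kappa_i^*$, where $i$ is $\lceil x-L\rceil$ clipped to $[1,M]$. The function $f$ is nondecreasing, bounded by $1/p$, and constant on each interval $(i-1,i]$. Since $\frac1i\le\log\frac i{i-1}\le\frac1{i-1}$ for $i\ge2$,
$$\Big|\Gamma(\mu)-M\int_1^Mf(x)\frac{dx}x\Big|\le\frac Mp.\tag{6}$$
We may assume $M>e^3$, since otherwise (2) is trivial.

For $0<c\le M$, let $\gamma(c)=\kappa^*_{\lceil c/2\rceil}$ and $\bar\gamma(c)=\frac1c\int_0^c\gamma$. Both functions are nonincreasing, and we give both the value $\kappa_1^*$ at $0$. A round with $Z$ colliding players has at most $Z/2$ two-player collisions, and these occur on distinct arms. The function $c\mapsto\int_0^c\gamma$ is concave, so
$$J_t-J_{t-1}\le\mathbb E\int_0^Z\gamma\le c_t\,\bar\gamma(c_t).$$

By Lemmas 3 and 4, every $J\ge J_{t-1}$ satisfies $c_t\ge c(J):=(Me^{-3-J/M}-L-1)^+$. Hence
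$$\mathbb E[\mathcal C]=\sum_tc_t\ge\int_0^{J_\infty}\frac{dJ}{\bar\gamma(c(J))}\ge M\int_1^{Me^{-3}}\frac{dx}{x\,\bar\gamma((x-L-1)^+)}.$$
In the last step we set $x=Me^{-3-J/M}$ and used $J_\infty\ge M\log M-3M$.

Next, $1/\gamma-1/\bar\gamma\le(\bar\gamma-\gamma)/p^2$, and $\bar\gamma(c)-\gamma(c)=-c\,\bar\gamma'(c)$ almost everywhere. Replacing $\bar\gamma$ by $\gamma$ therefore increases the last integral by at most
$$p^{-2}\int_0^M(\bar\gamma(c)-\gamma(c))\frac{dc}c\le p^{-2}\kappa_1^*=O(1).$$

Finally, $1/\gamma((x-L-1)^+)\ge f(x/4)$. For $x\ge2$ this follows from $(x-L-1)/2\ge x/4-L$, and for $x<2$ from $f(x/4)=1/\kappa_1^*$. Thus
$$\mathbb E[\mathcal C]\ge M\int_{1/4}^{M/(4e^3)}f(x)\frac{dx}x-O(M),$$
and (2) follows from (6) and $f\le1/p$. ∎

## Appendix B. Collisions during Seating

### B.1 Proof of Lemma 6

Suppose that $h\ge1$ of the seats have no owner, so that $h$ or $h+1$ players are standing. A given free seat is chosen by exactly one of them with probability at least $(h/m)(1-1/m)^m\ge h/(4m)$. She is then rewarded with probability at least $1/2$. Hence, conditionally on the past,
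$$\mathbb E[h_t-h_{t+1}]\ge h_t^2/(8m).$$
By Jensen's inequality, $1/\mathbb E[h_t]$ grows by at least $1/(8m)$ per step, which gives the first bound.

The harmonic sum $\sum_{i\le h_t}1/i$ decreases in conditional expectation by at least $h_t/(8m)$. It starts below $1+\log(1+h_0)$ and stays nonnegative. Jensen's inequality then gives the second bound. ∎

### B.2 Proof of Lemma 7

Throughout, $M$ is large enough in terms of $p$. Put $\lambda=\log^{18}M$, $\eta=\log^{-8}K$ and $b=\lceil10\log M\rceil$. A hole is *watched* if an adjacent owner is alert in its direction. A run is watched if it contains a watched hole.

**Step 1: lengths.** The function $1/\kappa$ is Lipschitz on $[p,1-p]$. For an arm $k$, let $\ell_k^*=\Delta/(2\kappa_k)$. An $\eta$-accurate estimate $\hat x$ of $\mu_k$ satisfies $|\Delta/(2\kappa(\hat x))-\ell_k^*|\le1/2$. The resulting length therefore satisfies
$$\ell_k^*-1/2\le\ell\le\ell_k^*+3/2.\tag{7}$$
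Two such lengths for the same arm differ by at most $1$.

**Step 2: failures.** We show that with probability $1-O(M^{-4})$, none of the following five failures occurs. It suffices to bound each one in the absence of earlier failures.

*(E1) Phase 1 leaves more than $M/\lambda$ holes, or a run longer than $b$.* By Lemma 6, from any state, $\lceil16\lambda\rceil$ steps leave more than $M/\lambda$ holes with probability at most $1/2$. Phase 1 contains at least $(\log^2M)/20$ such blocks. Given at most $M/\lambda\le N/2$ holes, the random renumbering creates $b$ consecutive holes with probability at most $N2^{-b}\le M^{-5}$.

*(E2) Some survey estimate is not $\eta$-accurate.* Owners never collide during a survey, since they all shift together. There are at most $K^3$ estimates. By Hoeffding's inequality, each fails with probability at most $2e^{-2\nu\eta^2}\le2K^{-10}$.

*(E3) A player who is alone during a recruitment step is not rewarded in it.* This has probability at most $M^{-10}$ per player and step. From now on we analyze recruitment as if lone players were always rewarded. The two processes coincide until (E3) occurs.

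In this process, a standing player decodes a number only if exactly one guide uses her seat, and the number is then that guide's hole. Indeed, two guides have different addresses, so together they occupy both steps of some pair. Consequently, runs that are not watched remain unchanged.

*(E4) A run that is watched when a recruitment starts is not completely filled by it.* Fix a watched hole $s$ and a referral. Let $y\le M/\lambda+1$ be the number of standing players, so that there are fewer than $y$ guides.

With probability at least $1/(2\log_2M+2)$, the direction $\sigma$ gives $s$ a guide and $4y\le D<8y$. Given this, no other guide uses $g(s)$ with probability at least $3/4$. Independently, exactly one standing player chooses $g(s)$ with probability at least $(y/D)(1-y/D)\ge3/32$.

Suppose that all these events occur. The owner of $g(s)$, if there is one, either is a guide or leaves after the knock, so she does not disturb the address. The standing player decodes $s$, is the only one to do so, and takes it.

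Each referral thus fills $s$ with conditional probability at least $1/(100\log M)$. A batch of $\lceil1000\log^2M\rceil$ referrals fills all the holes watched at its start, except with probability at most $M^{-9}$. New owners are alert in both directions, so $b$ successful batches fill every watched run. A recruitment contains at least $b$ batches.

*(E5) Some stage $i\le I$ starts with more than $6m_i/\lambda$ holes.* In the absence of earlier failures, the holes at the start of stage $i$ form those initial runs that were not watched in any earlier stage.

Condition on the past up to the end of an accurate survey. For each run, the preceding owner visits its first hole, and the next owner listens at home. Both are alone. By (7), each of them goes unrewarded with probability at most $e^{-\Delta/2}$. All these tests, over all runs, use distinct variables $Y_{k,t}$. So runs remain unwatched independently, each with probability at most $e^{-\Delta}$.

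Given the outcome of Phase 1, the number of holes at the start of stage $i$, counted as $0$ after a failure, is therefore stochastically dominated by
$$U_i=\sum_R|R|\,B_R.$$
Here $R$ ranges over the initial runs, and the $B_R$ are independent Bernoulli variables of mean $e^{-(i-1)\Delta}$. The terms lie in $[0,b]$ and $\mathbb E[U_i]\le m_i/\lambda$. Chernoff's bound gives
$$\mathbb P(U_i\ge6m_i/\lambda)\le2^{-6m_i/(\lambda b)}\le M^{-10},$$
because $m_i\ge e^\Delta$ exceeds every fixed power of $\log M$.

This proves the claim on failures. The same domination after the last stage gives $\mathbb E[U_{I+1}]\le1$. So Phase 2 leaves at most $1+O(M^{-3})\le2$ holes in expectation.

**Step 3: the lobby costs $O(M)$ per stage.** We count the collisions of standing players during the survey and the handshakes.

Suppose first that their number is at most half the size of the lobby. Each try then succeeds with probability at least $p/2$ and accounts for at most two colliding players. The expected cost is $O(M)$, however long the stage lasts. This case always applies if $K\ge3M$. It also applies to a quiet stage with no earlier failure, which has at most $7m_i/\lambda\le L/2$ standing players.

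In a crowded stage we have $K<2M$, so the survey and the handshakes last $O((M/m_i)\log^{18}M)$ rounds. With at most $7m_i/\lambda$ standing players, the cost is again $O(M)$.

Finally, if $K<3M$, any stage lasts $O(M\log^{18}M)$ rounds. Failures thus contribute $O(1)$ in expectation.

**Step 4: recruitment costs $O(M)$ per stage.** Call a handshake alert *false* if it points to an owned seat. A visitor's alert is never false. With accurate estimates, a listener's alert can be false only if she and her visitor chose different dates, by Step 1.

We bound the probability of this event by the stability argument of Kalai and Vempala (2005). Fix a seat $s$, and let $V_u=\mu_{\pi_u(s)}+\varepsilon\xi_u$. The exponential law is memoryless, so
$$\mathbb P\Big(V_u>\max_{u'\ne u}V_{u'}+2\eta\Big)\ge e^{-2\eta/\varepsilon}\,\mathbb P\Big(V_u>\max_{u'\ne u}V_{u'}\Big).$$
Summing over $u$, the largest $V_u$ leads by more than $2\eta$ with probability at least $1-2\log^{-6}K$. All accurate estimates then give the same date. Outside failures, the expected number of false alerts is thus at most $2M\log^{-6}K$.

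Outside failures, a player who is away from home during recruitment was standing or alert at its start, or was displaced by a guide. Their number is $O(M/\lambda)$ plus the number of false alerts. Each accounts for at most two colliding players per round. A recruitment lasts $O(\log^6M)$ rounds, so its expected cost is $O(M)$. Failures add $O(1)$.

**Step 5: the visits.** Fix a seat $s$ in stage $i$. The arms $\pi_1(s),\dots,\pi_w(s)$ miss all the $q_i$ best arms with probability $(1-q_i/K)^w\le1/M$. Otherwise, with accurate estimates, the arm at the visitor's date has mean at least
$$\mu^*_{q_i}-2\eta-\varepsilon\max_u\xi_u.$$
We have $\mathbb E[\max_u\xi_u]\le1+\log w=O(\log K)$ and $\Delta(\eta+\varepsilon\log K+1/M)=O(1)$. By (7) and the Lipschitz property, the visit lasts at most $\Delta/(2\kappa^*_{q_i})+O(1)$ rounds in expectation. There are fewer than $M$ visits, and each involves at most two players. They cost at most $M\Delta/\kappa^*_{q_i}+O(M)$ collisions.

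**Step 6: summation.** With $f$ as in Appendix A.3, we have $1/\kappa^*_{q_i}\le f(2m_i)$. This is clear in a quiet stage, and follows from $2m_i-L>m_i$ in a crowded one. Since $f$ is nondecreasing and at most $1/p$,
$$\sum_{i=1}^I\Delta f(2m_i)\le\int_{2e^\Delta}^{2Me^\Delta}f(x)\frac{dx}x\le\int_1^Mf(x)\frac{dx}x+\frac{\Delta+\log2}p.$$
By (6) and Steps 3 to 5, the total cost is at most $\Gamma(\mu)+O(M(\Delta+I))$. Both $\Delta$ and $I$ are $O(\sqrt{\log M})$. ∎

## Appendix C. Learning: Proof of Lemma 8

In this appendix, constants may depend on $K$, $M$ and $p$. Phases 1 and 2 have a fixed length, so their regret is bounded.

**Release.** The seating schedule has period $P=M(\lceil1/p\rceil+1)$, which is coprime with $F$. In any $2PF$ consecutive rounds, every position of this schedule therefore meets every frame.

If some player is standing, a free seat holds the best arm during some chairs step of such a window. A seat is then taken with probability at least $\mu_1^*/(4M)$. If nobody is standing, a given owner is released in the window with probability at least $\mu_1^*$.

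At most $2M$ such successes are needed. So the time until all players are released has an exponential tail on every $\mu\in\mathcal P_M$, and this tail is uniform over $\mathcal P_M(p)$. This settles the case $K=M$.

Now let $K>M$. Epoch $n$ lasts $O(e^{n^4})$ rounds. For $n>n_0$, it begins at least $t_0+e^{(n-1)^4}$ rounds into Phase 3. The epochs that begin before all players are released thus have finite expected total length. For fixed $n_0$, this expectation tends to $0$ as $t_0\to\infty$, uniformly over $\mathcal P_M(p)$. It remains to study the epochs in which everyone takes part.

**Samples.** A released player uses only her home and the seats above $M$. Hence home samples are never corrupted. Moreover, players who are at home or follow the same set never collide.

As usual, we may regard each batch of samples, and each pool, as read from its own independent i.i.d. sequence. If the leader has a candidate, then $0<v_k\le\theta-\delta$ and $\theta<1$. Pinsker's inequality gives $z_k\le n^5$, so the pools can be filled during part (b).

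Let $\mathcal G_n$ be the event that the following are all $\delta$-accurate: the fresh means of parts (a) and (b), and the means of all prefixes of the pool sequences with length in $[n^2,n^5]$. Hoeffding's inequality gives $\mathbb P(\mathcal G_n^c)=O(n^5e^{-2n^{3/2}})$.

Let $S^*$ be the set of the $M$ best arms. Let $\mathcal B_n$ be the event that the leader certifies a set $S\ne S^*$, or that some mean of part (d) is not $\delta$-accurate.

Condition on the leader's estimates from part (a). If her candidate is $S\ne S^*$, there are $k\in S$ and $k'\notin S$ with $\mu_k<\mu_{k'}$. So $\mu_k\le\theta$ or $\mu_{k'}>\theta$. In the first case, the test on $k$ passes with probability at most $e^{-2n^{9/2}}$. In the second, Chernoff's bound shows that the test on $k'$ passes with probability at most $e^{-z_{k'}\mathrm{kl}(v_{k'},\theta)}\le e^{-n^4-n}$. Adding Hoeffding's bound for part (d), we get $\mathbb P(\mathcal B_n)=O(e^{-n^4-n})$.

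**Collisions.** On $\mathcal G_n$, every candidate equals $S^*$. If some follower has a candidate, the true gap is at least $8\delta$, so the leader has one too. A leader with a candidate certifies it, because
$$\mu_k+\delta\le v_k\quad(k\notin S^*),\qquad\qquad\mu_k-\delta\ge\hat\mu_a-2\delta=\theta+\delta\quad(k\in S^*).$$
So on $\mathcal G_n$, parts (a) to (c) contain no collision.

A follower can certify only a set that the leader has certified. Outside $\mathcal B_n$, each player in part (d) is therefore at home or follows $S^*$, and this part contains no collision either.

The expected number of collisions in epoch $n$ is thus $O(n^{10}e^{-2n^{3/2}}+e^{-n})$, uniformly in $\mu$. Choosing $n_0$ and then $t_0$ large makes the total over all epochs as small as we wish on $\mathcal P_M(p)$, and in particular at most $1$.

**Regret.** Fix $\mu\in\mathcal P_M$, and take $n$ large enough that $12\delta<\mu_M^*-\mu_{M+1}^*$. On $\mathcal G_n$, all players have candidate $S^*$. Parts (a) and (c) cost $O(n^2)$. The regret of part (b) on $\mathcal G_n^c$, and that of part (d) on $\mathcal B_n$, are summable over $n$.

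Seat $M+1$ holds the best arm at least once per cycle. So a player fails to certify with probability at most $\mathbb P(\mathcal G_n^c)+(1-\mu_1^*)^n$. Outside $\mathcal B_n$, she nevertheless follows $S^*$ after $n^5$ cycles. The remaining regret of part (d) is thus summable too.

On $\mathcal G_n$, part (b) has regret only when the leader adds a sample to the pool of some $k\notin S^*$. Such a round costs $\mu_a-\mu_k$, and $\mu_a=\mu_M^*$ once $n$ is large. Also $v_k\le\mu_k+3\delta$ and $\theta\ge\mu_M^*-4\delta$, so
$$z_k\le\frac{n^4}{\mathrm{kl}(\mu_k,\mu_M^*)}+o(n^4).$$
Pools are kept across epochs, so a bound of the same form holds for the total number of these rounds up to epoch $n$.

If round $T$ belongs to epoch $n$, then $\log T\ge(n-1)^4$ and
$$R_T\le n^4\sum_{k\notin S^*}\frac{\mu_M^*-\mu_k}{\mathrm{kl}(\mu_k,\mu_M^*)}+o(n^4).$$
This proves (3). ∎
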